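# Grounded Relevance for Stability of Verification in Incomplete Argumentation Frameworks: NP-Completeness and a Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An uncertain element of an incomplete argumentation framework is relevant for a set $S$ of arguments if, in some situation, resolving it decides whether $S$ is an extension. In 2025, Xiong and Zhang showed that relevance is decidable in polynomial time under complete semantics and left grounded semantics open. We prove that the grounded problem is NP-complete, even on bipartite frameworks that become acyclic when one attack is deleted. We then classify all restrictions obtained by allowing or forbidding uncertain arguments outside $S$ and certain or uncertain attacks into, out of and outside $S$. Each restriction is in P, or NP-complete and fixed-parameter tractable in $|S|$, or NP-complete and W[1]-hard in $|S|$. For complete semantics, we list all relevant actions in quadratic time and show that this exponent is optimal under the Strong Exponential Time Hypothesis.

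**Keywords:** Abstract argumentation · Incomplete knowledge · Relevance · Grounded semantics · Parameterized complexity

## 1 Introduction

An *argumentation framework* (AF) [5] is a directed graph of arguments and attacks, and a semantics selects its acceptable sets of arguments, called extensions. In an *incomplete argumentation framework* (IAF) [2], some arguments and attacks are uncertain. Each way of resolving them gives an AF called a *completion*.

A question about an IAF is *stable* if all completions answer it alike. Otherwise one wants to know which uncertainties are worth investigating. Odekerken, Borg and Bex [10] formalized this as *relevance* for the status of one argument. Xiong and Zhang [13] studied relevance for *verification*, the question of whether a given set $S$ is an extension.

The main theorem of [13] distinguishes attacks by their position relative to $S$ and gives a polynomial test for each position under complete semantics. That paper also settles admissible, stable and preferred semantics. For grounded semantics it establishes membership in NP and leaves the exact complexity open. The obstacle is that a grounded extension may not defend itself in a circular way.

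This paper makes three contributions. (1) We prove that grounded relevance is NP-complete, even if the framework is bipartite, one attack lies on all its cycles, and $S$ is a stable extension of every completion. Under the Strong Exponential Time Hypothesis (SETH), the base 2 of exhaustive search over the uncertain elements cannot be lowered. (2) We determine the complexity for every type of query and every choice of permitted kinds of elements, where a kind records position relative to $S$ and certainty. Each case is polynomial, NP-complete but fixed-parameter tractable in $|S|$, or NP-complete and W[1]-hard in $|S|$. (3) We sharpen the theorem of [13] on complete semantics: all relevant actions can be listed in quadratic time, and no smaller exponent is possible under SETH.

Section 2 fixes the definitions. Section 3 treats complete semantics and Section 4 grounded semantics. Section 5 discusses related work, and Section 6 concludes.

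## 2 Preliminaries

*Frameworks and semantics.* An AF $F$ is a finite directed graph. A set $S$ *defends* an argument if it attacks all attackers of that argument, and $\Gamma_F(S)$ is the set of arguments defended by $S$. A set $S$ without internal attacks is *admissible* if $S\subseteq\Gamma_F(S)$, *complete* ($\mathtt{co}$) if $S=\Gamma_F(S)$, and a *stable extension* if it attacks all other arguments. The *grounded* ($\mathtt{gr}$) extension is the least complete set. It equals $\bigcup_i\Gamma_F^i(\emptyset)$ [5].

*Incomplete frameworks.* An IAF $I=\langle\mathcal A,\mathcal A^?,\mathcal R,\mathcal R^?\rangle$ has certain arguments $\mathcal A$, uncertain arguments $\mathcal A^?$, certain attacks $\mathcal R$ and uncertain attacks $\mathcal R^?$. Attacks in $\mathcal R\cup\mathcal R^?$ are *possible*. We write $N$ for the total number of arguments and attacks.

A *valuation* $\nu$ gives each uncertain element the value 0 (off) or 1 (on). Certain elements are always on. The completion $F_\nu$ consists of the arguments that are on and the attacks between them that are on. Fixing some values yields another IAF.

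The problem $PosVer_\sigma(I,S)$ asks whether $S$ is a $\sigma$-extension of some completion. We use the known fact that $PosVer_{\mathtt{gr}}$ is in P [2,6].

An *action* is the addition or removal of an uncertain element $e$. A valuation *performs* it if $e$ is on or off, respectively. Whenever an action and a valuation $\nu$ are given, $\nu'$ denotes $\nu$ with the value of $e$ flipped, and we write $F=F_\nu$ and $F'=F_{\nu'}$.

**Definition 1 (Relevance [13]).** A *$\sigma$-witness* for an action is a valuation that performs it and satisfies $S\in\sigma(F)$ and $S\notin\sigma(F')$. The action is *$\sigma$-relevant* if it has a $\sigma$-witness.

This is $\sigma$-*true*-relevance in [13]. The $\sigma$-*false*-relevance of an action is the $\sigma$-*true*-relevance of its opposite, so our results cover both.

> **$\sigma$-RELEVANCE**
> **Given:** An IAF $I$, a set $S\subseteq\mathcal A\cup\mathcal A^?$ and an action.
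> **Question:** Is the action $\sigma$-relevant?

If a certain attack lies inside $S$, no action is relevant. Otherwise, $S$ can be an extension only when its uncertain members are added and its internal attacks are removed. Each of these actions is relevant iff $PosVer_\sigma(I,S)$ holds, and their opposites are never relevant. Performing them does not affect the relevance of the remaining actions. **We therefore assume that $S\subseteq\mathcal A$ and that no possible attack lies inside $S$.**

Let $O$ be the set of arguments outside $S$. An *in-attack* goes from $O$ to $S$, an *out-attack* from $S$ to $O$, and an *external attack* from $O$ to $O$. Let $S_I^+$ be the set of targets of certain out-attacks, and $S_I^-$ the set of sources of certain in-attacks.

**Definition 2 (Closedness and traps).** For a completion $F$, let $U_F$ be the set of its arguments in $O$ that $S$ does not attack.

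- $F$ is *closed* if every member of $U_F$ has an attacker in $U_F$.
- An argument $v$ *blocks* $y\in S$ *relative to* $Y\subseteq S$ if $v$ attacks $y$ and all attackers of $v$ in $S$ belong to $Y$.
- A *trap* is a nonempty $Y\subseteq S$ in which every member has a blocker relative to $Y$.

**Lemma 1.** *In a completion $F$:*

1. *$S$ is admissible iff no member of $U_F$ attacks $S$, and this holds whenever $F$ has no trap;*
2. *$S$ is complete iff it is admissible and $F$ is closed; and*
3. *$S$ is grounded iff $F$ is closed and has no trap.*

*Proof.* 1. The equivalence restates the definition. If a member of $U_F$ attacks $y\in S$, then $\{y\}$ is a trap.

2. The set $S$ defends no argument that it attacks. It defends a member of $U_F$ iff that member has no attacker in $U_F$.

3. ($\Rightarrow$) Closedness follows from item 2. Suppose that $Y$ is a trap, and take $y\in Y$ entering the sequence $\Gamma_F^i(\emptyset)$ earliest. Every attacker of $y$ is attacked by an earlier member of $S$, which is not in $Y$. So $y$ has no blocker, a contradiction.

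($\Leftarrow$) By items 1 and 2, $S$ is complete, so it contains the grounded extension $G$. Every member of $S\setminus G$ has an attacker that $G$ does not attack. Hence $S\setminus G$ would be a trap if it were nonempty. ∎

*Complexity hypotheses.* The Exponential Time Hypothesis (ETH) states that, for some $\delta>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{\delta n})$. SETH states that for every $\varepsilon>0$ there is a $d$ such that $d$-SAT cannot be solved in time $O(2^{(1-\varepsilon)n})$. See [3,9].

## 3 Relevance under Complete Semantics

This section reduces complete relevance to one linear-time test, which Section 4 also uses.

### 3.1 Feasible sets

Let $W=O\setminus(S_I^+\cup S_I^-)$. Let $M$ be the set of certain arguments in $O$ that receive no possible attack from $S$.

**Definition 3 (Feasible set).** A set $U$ is *feasible* if $M\subseteq U\subseteq W$ and every member of $U$ has a possible attacker in $U$. We write $\mathit{Feas}(L,X)$ if some feasible set contains $L$ and is disjoint from $X$.

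If $S$ is complete in $F$, then $U_F$ is feasible by Lemma 1. Conversely, for a feasible $U$, let $\nu_U$ switch on exactly the following uncertain elements: the arguments in $U$, the out-attacks with target outside $U$, and all external attacks. Its completion $F$ has $U_F=U$, and $S$ is complete there.

Let $K(X)$ be the largest subset of $W\setminus X$ in which every member has a possible attacker from that subset. It is computed in time $O(N)$ by repeatedly deleting vertices of in-degree zero. Then
$$\mathit{Feas}(L,X)\iff M\cup L\subseteq K(X).$$
In particular, $PosVer_{\mathtt{co}}$ is the test $\mathit{Feas}(\emptyset,\emptyset)$.

### 3.2 Complexity analysis

For $v\in O$, put $C_v=\{u\in O\mid(u,v)\in\mathcal R\}$.

**Proposition 1.** *Let $u,v\in O$ and $s\in S$. Under complete semantics, the following hold whenever the element acted on is uncertain.*

1. *Addition of $(u,s)$ and removal of $(u,v)$ are never relevant.*
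2. *Removal of $(u,s)$ is relevant iff $\mathit{Feas}(\{u\},\emptyset)$.*
3. *Addition of $(u,v)$ is relevant iff $\mathit{Feas}(\{u,v\},C_v)$.*
4. *Removal of $(s,u)$, or addition of $u$, is relevant iff some possible external attack $(u,v)$ with $v\ne u$ satisfies $\mathit{Feas}(\{u,v\},C_v\setminus\{u\})$.*
5. *Addition of $(s,u)$, or removal of $u$, is relevant iff $u\notin S_I^+$ and either (a) $u$ has a possible attack on $S$ and $\mathit{Feas}(\emptyset,\{u\})$, or (b) $u\notin C_u$ and $\mathit{Feas}(\emptyset,C_u\cup\{u\})$.*

*Proof.* We use Lemma 1 throughout. In items 1–3 we have $U_{F'}=U_F$.

1. Deleting an in-attack or inserting an external attack preserves completeness.

2. Inserting $(u,s)$ destroys completeness exactly when $u\in U_F$. For any feasible $U$ containing $u$, the valuation $\nu_U$ is therefore a witness.

3. Deleting $(u,v)$ destroys completeness exactly when $v\in U_F$ and $u$ is its only attacker in $U_F$. This gives necessity. For sufficiency, take a feasible $U$ given by the condition and modify $\nu_U$ by switching off all other uncertain external attacks on $v$.

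4. Here $U_{F'}=U_F\setminus\{u\}$. Completeness is lost exactly when some $v\in U_F\setminus\{u\}$ has $u$ as its only attacker in $U_F$. Both directions follow as in item 3.

5. ($\Rightarrow$) Here $u\notin U_F$, and completeness can be lost only if $U_{F'}=U_F\cup\{u\}$. This requires $u\notin S_I^+$. Moreover, in $F'$ the argument $u$ either attacks $S$ or has no attacker in $U_F\cup\{u\}$. These cases give (a) and (b).

($\Leftarrow$) Take a feasible $U$ given by (a) or (b), and modify $\nu_U$ as follows. Switch off all out-attacks on $u$ other than $e$, and switch $u$ on if $e=(s,u)$. In case (a), switch on an attack from $u$ to $S$. In case (b), switch off all uncertain external attacks on $u$. Then $U_F=U$ and $S$ is complete in $F$. In $F'$, the argument $u$ violates admissibility or closedness. ∎

**Theorem 1.** *All $\mathtt{co}$-relevant actions can be listed in time $O(N^2)$. Unless SETH fails, they cannot be listed in time $O(N^{2-\varepsilon})$ for any $\varepsilon>0$.*

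*Proof.* Altogether, Proposition 1 needs one test per possible external attack and three per member of $O$. This gives the upper bound.

For the lower bound, let $\mathcal P,\mathcal Q$ be families of $n$ subsets of $\{1,\dots,d\}$. Under SETH, no algorithm decides in time $n^{2-\varepsilon}d^{O(1)}$ whether some $p\in\mathcal P$ and $q\in\mathcal Q$ are disjoint [12].

Put $S=\{s\}$. The set $O$ consists of certain arguments $u,c_1,\dots,c_d$ and one certain argument for each member of $\mathcal P$ and of $\mathcal Q$. The certain attacks are $(u,u)$, all $(c_j,c_j)$, the attacks $(c_j,p)$ for $j\in p\in\mathcal P$, and the attacks $(c_j,q)$ for $q\in\mathcal Q$ and $j\notin q$. The uncertain attacks are all $(s,c_j)$ and all $(u,q)$ with $q\in\mathcal Q$.

Then $N=O(nd)$, $M=\{u\}\cup\mathcal P\cup\mathcal Q$, and
$$K(C_q)=\{u\}\cup\mathcal Q\cup\{c_j\mid j\in q\}\cup\{p\in\mathcal P\mid p\cap q\neq\emptyset\}.$$
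By Proposition 1(3), addition of $(u,q)$ is relevant iff $q$ meets every $p\in\mathcal P$. The list of relevant actions thus reveals whether a disjoint pair exists. ∎

## 4 Relevance under Grounded Semantics

We first define the restrictions to be classified. We then prove upper and lower bounds and combine them in Theorem 3.

### 4.1 Profiles and witnesses

We distinguish seven *kinds* of elements. Certain in-, out- and external attacks have kinds $\mathsf{in},\mathsf{out},\mathsf{ext}$. Their uncertain counterparts have kinds $\mathsf{in}^?,\mathsf{out}^?,\mathsf{ext}^?$. Uncertain arguments in $O$ have kind $\mathsf{arg}^?$.

**Definition 4 (Profile).** A *profile* is a set $\Pi$ of kinds. An instance *respects* $\Pi$ if all its attacks and uncertain arguments have kinds in $\Pi$. We consider two conditions on profiles:

- **(A)** $\mathsf{in}\in\Pi$, and $\Pi$ contains $\mathsf{out}$ or $\mathsf{out}^?$;
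- **(B)** $\mathsf{in}^?,\mathsf{out}^?\in\Pi$, and $\Pi$ contains $\mathsf{ext}$ or $\mathsf{ext}^?$.

**Definition 5 (Critical action, circular witness).** The *critical* actions are removal of an in-attack $e=(z,b)$, addition of an out-attack $e=(a,z)$, and removal of an argument $e=z\in O$. A $\mathtt{gr}$-witness is *circular* if $S$ is complete in $F'$.

The letters $a,b,z$ keep these meanings, and from now on "witness" means $\mathtt{gr}$-witness. By Lemma 1, a circular witness has a trap in $F'$. Every blocker in $F'$ is then attacked by $S$, because $S$ is admissible there.

*Example 1.* Let $S=\{a,y\}$ and $O=\{z\}$, with certain attacks $(y,z),(z,y)$ and one uncertain attack $(a,z)$. The set $S$ is complete in both completions. Without $(a,z)$, however, $\{y\}$ is a trap. Addition of $(a,z)$ thus has a circular witness and is not $\mathtt{co}$-relevant.

**Lemma 2.** *Suppose that $\nu$ performs the action, $F$ has no trap, and $Y$ is a trap of $F'$ with chosen blockers $v_y$ for $y\in Y$. Then the action is critical, and $v_y=z$ for some $y\in Y$. If $e=(z,b)$, this holds with $y=b$. If $e=(a,z)$, then $a\notin Y$.*

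*Proof.* Some $v_y$ does not block $y$ relative to $Y$ in $F$. For a non-critical action, passing from $F$ to $F'$ can only change an external attack, delete an in-attack, insert an out-attack or delete an argument. None of these creates a blocker. For a critical action, only $z$ can become a new blocker. If $e=(z,b)$, it can newly block only $b$. If $e=(a,z)$, it can become a new blocker only when $a\notin Y$. ∎

### 4.2 Upper bounds

A *pattern* prescribes the values of some elements. For a possible in-attack $(v,y)$, the statement that $v$ blocks $y$ relative to $Y$ is a pattern: $v$ and $(v,y)$ are on, and all possible attacks from $S\setminus Y$ to $v$ are off.

**Lemma 3.** *Given an action and a pattern, one can decide in polynomial time whether some $\nu$ performs the action, makes $S$ grounded in $F$, and has $\nu'$ matching the pattern.*

*Proof.* Reject if the pattern is contradictory, switches off a certain element, or gives $e$ the value required by the action. Otherwise, fix $e$ according to the action and the other prescribed elements according to the pattern. Then call $PosVer_{\mathtt{gr}}$. ∎

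**Proposition 2.** *The existence of a non-circular witness is decidable in polynomial time.*

*Proof.* The set $S$ is inadmissible in $F'$ iff some $v$ blocks some $y$ relative to $\emptyset$. Witnesses of this form are detected by applying Lemma 3 to every possible in-attack.

It remains to detect witnesses for which $S$ is admissible in $F'$ but $F'$ is not closed. Assume $PosVer_{\mathtt{gr}}(I,S)$, since otherwise there is no witness. Obtain $I^*$ by fixing the following values:

- all uncertain in-attacks are off;
- all uncertain arguments in $S_I^-$ are off; and
- all uncertain out-attacks with target in $S_I^-$ are on.

In a completion of $I^*$, every attack on $S$ is certain. Its source is a certain argument, attacked by all its possible attackers in $S$. A trap there would therefore be a trap in every completion of $I$, contrary to our assumption. So in every completion of $I^*$, the set $S$ is admissible, and it is grounded iff it is complete. Any $\mathtt{co}$-witness in $I^*$ thus gives a witness of the remaining form.

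Conversely, take a witness $\nu$ of that form, and overwrite both $\nu$ and $\nu'$ with the fixed values. By admissibility, neither $U_F$ nor $U_{F'}$ meets $S_I^-$. Overwriting therefore changes neither these sets nor the attacks inside them. The first resulting completion is closed and the second is not. In particular they differ, so $e$ is still an uncertain element of $I^*$, and the action is $\mathtt{co}$-relevant in $I^*$. Proposition 1 decides this. ∎

By Lemma 2, this settles all non-critical actions. The next proposition settles some critical ones.

**Proposition 3.** *Let the action be addition of $(a,z)$ or removal of $z$, and let $z\notin S_I^+$. If there is a witness, then there is a non-circular one.*

*Proof.* Let $\nu$ be a circular witness and $Y$ a trap of $F'$. By Lemma 2, $z$ blocks a member of $Y$ in $F'$. Obtain $\mu$ from $\nu$ by switching off all out-attacks on $z$ other than $e$. Then $S$ is inadmissible in $F_{\mu'}$, and it remains to show that $S$ is grounded in $F_\mu$.

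If $e=z$, then $F_\mu=F$. Let $e=(a,z)$. The argument $z$ is still attacked by $a$, so $F_\mu$ is closed. Suppose that $F_\mu$ has a trap $Y_1$. Since $Y_1$ is not a trap of $F$, one of its blockers is $z$, and so $a\in Y_1$. All other members of $S$ that attack $z$ in $F$ lie in $Y$. Hence every blocker used for $Y$ or $Y_1$ is a blocker in $F$ relative to $Y\cup Y_1$. This union is a trap of $F$, a contradiction. ∎

When (B) fails, closedness and traps can be controlled separately. Let $Z$ be the set of arguments in $O$ with both a possible attack from $S$ and a possible attack on $S$. The elements *local* to $v\in Z$ are $v$ itself and the possible attacks between $v$ and $S$. For a circular witness, all blockers in $F'$ lie in $Z$.

**Lemma 4.** *Let the instance respect a profile violating (B), and let $S$ be grounded in $F_0=F_{\nu_0}$.*

1. *$U_{F_0}\cap Z=\emptyset$.*
2. *Suppose that $\nu$ differs from $\nu_0$ only on local elements, and that $S$ attacks every member of $Z$ present in $F_\nu$. Then $F_\nu$ is closed, and all its attackers of $S$ lie in $Z$.*

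*Proof.* 1. If $\mathsf{in}^?$ is forbidden, then $Z\subseteq S_I^-$. If $\mathsf{out}^?$ is forbidden, then $Z\subseteq S_I^+$. Both sets are disjoint from $U_{F_0}$. If external attacks are forbidden, closedness gives $U_{F_0}=\emptyset$.

2. By item 1, $U_{F_\nu}=U_{F_0}$, and the attacks inside this set are unchanged. An attacker of $S$ outside $Z$ would also attack $S$ in $F_0$. It would be attacked by $S$ there and hence belong to $Z$, a contradiction. ∎

**Proposition 4.** *For a profile violating both (A) and (B), $\mathtt{gr}$-RELEVANCE is in P.*

*Proof.* By Proposition 2, it suffices to give a polynomial test that succeeds whenever a circular witness exists, and succeeds only if some witness exists. We may assume that the action is critical and that $S$ is grounded in some $F_{\nu_0}$. Without possible out-attacks there is no circular witness. Since (A) fails, we may therefore assume that all in-attacks are uncertain.

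Let $H$ be the directed graph on $S\cup Z$ formed by the possible in- and out-attacks, with the vertex $a$ deleted if $e=(a,z)$. Call a set $X$ of its vertices an *end component* if

- $|X|\ge2$ and $H[X]$ is strongly connected; and
- every certain out-attack with target in $X$ has its source in $X$.

The test asks for an end component that contains $z$, and also contains $b$ if $e=(z,b)$.

*The test is polynomial.* Start with $X$ equal to the vertex set of $H$. Delete every member of $Z$ that receives a certain attack from $S\setminus X$, reject if $z\notin X$, and replace $X$ by the strongly connected component of $z$ in $H[X]$. Repeat until nothing changes. Every end component containing $z$ stays inside $X$, and the final $X$ is an end component if $|X|\geq 2$. It therefore suffices to inspect the final $X$.

*A circular witness makes the test succeed.* Take a trap $Y$ of $F'$ with blockers $v_y$. Form a directed graph on $Y$ and these blockers. Its arcs are the attacks $(v_y,y)$ and all out-attacks of $F'$ on the blockers; the latter start in $Y$. Every vertex has an incoming arc, and there are no loops.

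Let $X$ be a strongly connected component with no entering arc. Then $|X|\ge2$, and $X\cap S$ is a trap of $F'$ with the same blockers, which lie in $X$. By Lemma 2, $z\in X$; moreover, $b\in X$ if $e=(z,b)$, and $a\notin X$ if $e=(a,z)$. Since no arc enters $X$, it is an end component as required.

*A successful test gives a witness.* Let $X$ be the end component. If $e$ is not an in-attack, let $b$ be any out-neighbour of $z$ in $H[X]$. Put $v_b=z$. For every other $y\in X\cap S$, let $v_y$ precede $y$ on a shortest path from $b$ to $y$ in $H[X]$. Define $\nu'$ by changing the local elements of $\nu_0$ as follows:

- all members of $Z$ are on;
- an out-attack $(s,v)$ with $v\in Z$ is off iff $v\in X$ and $s\notin X$; and
- the in-attacks from $Z$ that are on are exactly the attacks $(v_y,y)$ with $y\in X\cap S$.

Only uncertain elements are switched off, and $X\cap S$ is a trap of $F'$. Flipping $e$ gives a valuation $\nu$ that performs the action. In $F$, the set $S$ attacks every present member of $Z$. By Lemma 4, $F$ is closed and its attacks on $S$ are among the $(v_y,y)$.

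Suppose that $F$ has a trap $Y$. Then $Y\subseteq X$. Choose $y\in Y$ at minimum distance from $b$ in $H[X]$. Its blocker must be $v_y$. If $y\ne b$, the predecessor of $v_y$ on the chosen path belongs to $Y$ and is closer to $b$, a contradiction. So $y=b$. If $e=z$ or $e=(z,b)$, then $z$ does not attack $b$ in $F$. If $e=(a,z)$, then $z$ is attacked by $a\notin Y$. In each case $b$ has no blocker. Thus $F$ has no trap, and $\nu$ is a witness. ∎

**Proposition 5.** *$\mathtt{gr}$-RELEVANCE is decidable in time $N^{O(|S|+1)}$. For a profile violating (B), it is decidable in time $|S|!\,2^{O(|S|)}N^{O(1)}$.*

*Proof.* First apply Proposition 2. For the general bound, try every nonempty $Y\subseteq S$ and every choice of a possible attacker $v_y$ for each $y\in Y$. There are at most $(N+1)^{|S|}$ choices. Lemma 3 decides whether some witness makes these arguments blockers relative to $Y$ in $F'$.

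Now let (B) fail. We may assume that the action is critical, that $z\in Z$, and that $S$ is grounded in some $F_{\nu_0}$. Otherwise there is no circular witness.

A *local choice* for $v\in Z$ assigns values to the uncertain elements local to $v$, and is required to perform the action if $v=z$. There are at most $2\cdot4^{|S|}$ such choices. Fix a linear order on $S$ and a nonempty $Y\subseteq S$. A choice is *compatible* if $v$ is off, or if $v$ has an attacker in $S$ that precedes all members of $S$ attacked by $v$. It *covers* $y\in Y$ if $v$ blocks $y$ relative to $Y$ once $e$ is flipped.

We test whether, for some order and some $Y$, there are compatible choices, one for each $v\in Z$, that together cover $Y$. For a fixed order and $Y$, process $Z$ one argument at a time and store the subsets of $Y$ that can be covered. This takes the stated time.

Given a circular witness, order $S$ by the stage of entry into $\Gamma_F^i(\emptyset)$, and let $Y$ be a trap of $F'$. By Lemma 4(1), every $v\in Z$ present in $F$ has an attacker in $S$. Its earliest such attacker precedes all its targets in $S$, since each target is defended by the preceding stage. The choices of the witness are therefore compatible, and they cover $Y$.

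Conversely, overwrite $\nu_0$ with successful choices. By Lemma 4(2), $F$ is closed and all attackers of $S$ lie in $Z$. By compatibility, the least member of a nonempty subset of $S$ has no blocker relative to that subset. So $F$ has no trap, whereas $Y$ is a trap of $F'$. This is a witness. ∎

### 4.3 Lower bounds

We use three reductions. The first rests on the fact that traps can evaluate any monotone circuit, that is, any circuit of AND and OR gates with positive fan-in.

**Lemma 5.** *Let $\Phi$ be a monotone circuit and $\kappa\in\{\mathsf{in}^?,\mathsf{out}^?,\mathsf{arg}^?\}$. One can construct in polynomial time a pair $(I,S)$ respecting $\{\mathsf{in},\mathsf{out},\kappa\}$, with exactly one uncertain element $e_x$ per input $x$, such that:*

1. *the graph of possible attacks is bipartite and becomes acyclic when one attack is deleted;*
2. *$S$ is a stable extension of every completion; and*
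3. *$S$ is grounded iff $\Phi$ is false, where $x$ is read as false iff the critical action on $e_x$ is performed.*

*Proof.* The set $S$ consists of $r$, $w$ and an argument $s_g$ for every input or gate $g$. A *link* from $L\subseteq S$ to $y\in S$ is a fresh certain argument in $O$, with certain attacks from all members of $L$ and a certain attack on $y$. Create

- a link $z_x$ from $\{r\}$ to $s_x$ for every input $x$;
- a link from $\{s_h\mid h\text{ feeds }g\}$ to $s_g$ for every AND gate $g$;
- a link from $\{s_h\}$ to $s_g$ whenever $h$ feeds an OR gate $g$; and
- a link from $\{s_o\}$ to $r$, where $o$ is the output.

For $\kappa=\mathsf{in}^?$, make $e_x=(z_x,s_x)$ uncertain. For $\kappa=\mathsf{arg}^?$, make $e_x=z_x$ uncertain. For $\kappa=\mathsf{out}^?$, add the uncertain attack $e_x=(w,z_x)$.

All attacks run between $S$ and $O$, and every cycle uses the attack on $r$. Every present link is attacked by $S$. This proves items 1 and 2 and shows that all completions are closed.

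If $\Phi$ is true, then $\{r\}\cup\{s_g\mid g\text{ is true}\}$ is a trap. Conversely, let $Y$ be a trap. It does not contain the unattacked argument $w$. We claim that $s_g\in Y$ implies that $g$ is true and $r\in Y$. For an input $x$, this holds because the blocker must be $z_x$. For a gate it follows by induction, since $Y$ contains the arguments of all predecessors of an AND gate, and of some predecessor of an OR gate. As $Y$ is nonempty, $r\in Y$. Hence $s_o\in Y$, and $\Phi$ is true. Item 3 follows from Lemma 1. ∎

**Theorem 2.** *For each $\kappa\in\{\mathsf{in}^?,\mathsf{out}^?,\mathsf{arg}^?\}$, $\mathtt{gr}$-RELEVANCE of the critical action on an element of kind $\kappa$ is NP-complete. This holds even for instances that respect $\{\mathsf{in},\mathsf{out},\kappa\}$ and satisfy items 1 and 2 of Lemma 5.*

*With $k$ uncertain elements, the problem is decidable in time $2^kN^{O(1)}$. Unless SETH fails, it is not decidable in time $2^{(1-\varepsilon)k}N^{O(1)}$ for any $\varepsilon>0$, even on these instances.*

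*Proof.* A witness can be checked in polynomial time, which gives both upper bounds.

Let $\psi$ be a CNF formula with $n$ variables, at least one clause and no empty clause. Fix a constant $t\ge1$, and let $q\geq 2$ be least with $\binom q{\lfloor q/2\rfloor}\ge2^t$. Then $q/t\to1$ as $t\to\infty$.

Split the variables into $\lceil n/t\rceil$ nonempty blocks of size at most $t$, and give each block $q$ circuit inputs. Encode the assignments $\alpha$ to block $i$ by distinct $\lfloor q/2\rfloor$-subsets of its inputs. Let $E_{i,\alpha}$ be the conjunction of the inputs encoding $\alpha$. With one more input $x_0$, define
$$g=\bigwedge_{c\in\psi}\ \bigvee_{(i,\alpha):\,\alpha\text{ makes a literal of }c\text{ true}}E_{i,\alpha},\qquad h=\bigvee_i\bigvee_{\alpha\ne\beta}(E_{i,\alpha}\wedge E_{i,\beta}),$$
and apply Lemma 5 to $\Phi=(x_0\wedge g)\vee h$. The critical action on $e_{x_0}$ is relevant iff some input makes $g$ true and $h$ false.

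A model of $\psi$ gives such an input: set exactly the inputs of its codes to true. Then $h$ is false because distinct codes of a block are incomparable. Conversely, if $h$ is false, at most one $E_{i,\alpha}$ is true in each block. If $g$ is also true, the corresponding block assignments satisfy every clause.

For fixed $t$ the reduction is polynomial, which proves NP-hardness. It has $k=1+q\lceil n/t\rceil$. Given $0<\varepsilon<1$, choose $t$ with $(1-\varepsilon)q/t\le1-\varepsilon/2$. An algorithm with running time $2^{(1-\varepsilon)k}N^{O(1)}$ would then decide CNF satisfiability in time $2^{(1-\varepsilon/2)n}|\psi|^{O(1)}$, contradicting SETH. ∎

Removal of an in-attack remains hard without certain out-attacks.

**Proposition 6.** *$\mathtt{gr}$-RELEVANCE of removing an in-attack is NP-hard for the profile $\{\mathsf{in},\mathsf{in}^?,\mathsf{out}^?\}$.*

*Proof.* Given a directed graph $D$ and distinct vertices $r,p,q$, it is NP-complete to decide whether some simple path from $r$ to $q$ passes through $p$ [7]. We may assume that every vertex is reachable from $r$.

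Let $S$ be the vertex set of $D$. The set $O$ consists of certain arguments $z$ and $\hat v$ for $v\ne r$. The attacks $(\hat v,v)$ are certain. The uncertain attacks are $(q,z)$, the queried attack $e=(z,p)$, and $(u,\hat v)$ for each arc $(u,v)$ with $v\ne r$. We show that the path exists iff removal of $e$ is relevant.

($\Rightarrow$) Extend the path to a spanning tree directed away from $r$. Among the uncertain attacks, switch on exactly $(q,z)$ and those representing tree arcs. Then $U_F=\emptyset$. A trap of $F$ would contain the parent of each of its members other than $r$, and hence the unattacked argument $r$, which is impossible. In $F'$, the subtree rooted at $p$ contains $q$ and is a trap: $z$ blocks $p$, and $\hat v$ blocks each other member $v$.

($\Leftarrow$) Take a witness, and let $D'$ consist of the arcs whose attacks are on. The vertices unreachable from $r$ in $D'$ would form a trap of $F$ if there were any. So $D'$ contains a simple path from $r$ to $q$.

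There are no external attacks and $F$ is closed, so $U_F=U_{F'}=\emptyset$. In particular $(q,z)$ is on, and $F'$ has a trap $Y$. By Lemma 2, $z$ blocks $p$ relative to $Y$, so $q\in Y$. Also $r\notin Y$. The first vertex $v$ of the path that lies in $Y$ is not blocked by $\hat v$. It is therefore blocked by $z$, and $v=p$. ∎

The third reduction makes closedness and a trap compete for the same arguments.

**Proposition 7.** *Let $\Pi$ satisfy (B). Consider removal of an in-attack or, if $\mathsf{out}\in\Pi$, any critical action on a kind in $\Pi$. On instances respecting $\Pi$, its $\mathtt{gr}$-RELEVANCE problem is NP-hard and W[1]-hard in $|S|$. Unless ETH fails, it has no algorithm with running time $f(|S|)N^{o(|S|)}$ for any computable $f$.*

*Proof.* Multicoloured Independent Set asks whether a graph $G$ with vertex partition $V_1,\dots,V_\ell$ has an independent set with one vertex from each part. It is NP-hard and W[1]-hard in $\ell$, and under ETH it has no $f(\ell)|G|^{o(\ell)}$ algorithm [3].

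Put $S=\{s_0,\dots,s_\ell,w\}$. Let $O$ consist of the vertices of $G$, its edges and an argument $z$. Each vertex attacks itself and its incident edges. These attacks are certain if $\mathsf{ext}\in\Pi$ and uncertain otherwise. Add the uncertain attack $(z,s_0)$, and uncertain attacks $(s_{i-1},v)$ and $(v,s_i)$ for all $v\in V_i$. The rest depends on the query:

- for removal of an in-attack, add $(s_\ell,z)$ as uncertain and let $e=(z,s_0)$;
- for addition of an out-attack, add $(s_\ell,z)$ as certain and $e=(w,z)$ as uncertain;
- for removal of an argument, add $(s_\ell,z)$ as certain and make $e=z$ uncertain.

All other arguments are certain. The instance respects $\Pi$ and has $|S|=\ell+2$. It remains to show that the independent set exists iff the action is relevant.

($\Rightarrow$) Let $v_1,\dots,v_\ell$ be the independent set. Among the uncertain elements, let $\nu'$ switch on exactly the external attacks and the elements of the cycle
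$$s_0\to v_1\to s_1\to\dots\to v_\ell\to s_\ell\to z\to s_0 .$$
Then $\{s_0,\dots,s_\ell\}$ is a trap of $F'$. Flip $e$ to obtain $F$. The set $U_F$ consists of the unchosen vertices and all edges. Each such vertex attacks itself and each edge has an unchosen endpoint, so $F$ is closed.

No trap of $F$ contains $w$. None contains $s_0$, since $s_0$ is unattacked or its attacker is attacked by $w$. By induction, none contains any $s_i$. Hence $\nu$ is a witness.

($\Leftarrow$) Take a witness. As $z$ has no external attacker, $z\notin U_F$. Also $z\notin U_{F'}$, because either $e$ is an in-attack or $(s_\ell,z)$ is certain. Thus $U_{F'}=U_F$ and $F'$ is closed, so $F'$ has a trap $Y$. By Lemma 2, $z$ is one of its blockers. The only member of $S$ that can attack $z$ in $F'$ is $s_\ell$, so $s_\ell\in Y$.

If $s_i\in Y$ with $i\ge1$, it has a blocker $v_i\in V_i$. This argument also attacks $S$ in $F$, so by admissibility it is attacked by $s_{i-1}$. Hence $v_i\notin U_F$ and $s_{i-1}\in Y$. Descending from $i=\ell$, we obtain $v_1,\dots,v_\ell$ outside $U_F$. Every edge lies in $U_F$ and, by closedness, has an endpoint in $U_F$. So $v_1,\dots,v_\ell$ are independent. ∎

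### 4.4 The trichotomy

A *query type* for $\Pi$ consists of addition or removal together with an uncertain kind in $\Pi$. Call it *sensitive* if it is removal of an in-attack, or if it is critical and $\mathsf{out}\in\Pi$.

**Theorem 3.** *Fix a profile $\Pi$ and a query type for $\Pi$. Restricted to this type and to instances respecting $\Pi$, $\mathtt{gr}$-RELEVANCE behaves as follows.*

1. *If the type is not sensitive, or both (A) and (B) fail, the problem is in P.*
2. *If the type is sensitive, (A) holds and (B) fails, the problem is NP-complete and fixed-parameter tractable in $|S|$.*
3. *If the type is sensitive and (B) holds, the problem is NP-complete and W[1]-hard in $|S|$. It is decidable in time $N^{O(|S|+1)}$ but, unless ETH fails, not in time $f(|S|)N^{o(|S|)}$ for any computable $f$.*

*Proof.* Membership in NP follows by guessing a witness.

1. Non-critical types are handled by Lemma 2 and Proposition 2. A critical type that is not sensitive is addition of an out-attack or removal of an argument, with $S_I^+=\emptyset$. Propositions 2 and 3 handle it. If both conditions fail, apply Proposition 4.

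2. Proposition 5 gives the algorithm. By (A), $\mathsf{in}\in\Pi$. If $\mathsf{out}\in\Pi$, hardness follows from Theorem 2. Otherwise $\mathsf{out}^?\in\Pi$ and the type is removal of an in-attack, so Proposition 6 applies.

3. Apply Propositions 5 and 7. ∎

**Corollary 1.** *If only attacks are uncertain, $\mathtt{gr}$-RELEVANCE is NP-complete for both addition and removal. If only arguments are uncertain, it is in P for addition, while for removal it is NP-complete and fixed-parameter tractable in $|S|$.*

## 5 Related Work and Discussion

The closest work is that of Xiong and Zhang [13], who introduced the problem and the division of attacks by position. Proposition 1 recasts their Theorem 1, and its items 3 and 4 play the role of their procedure *OutRel*. What Section 3 adds is the explicit time bound and the matching conditional lower bound. They also remark that their test for external attacks carries over to grounded semantics; Proposition 2 covers that case. Table 1 compares the results.

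**Table 1.** Complexity of relevance for verification.

| Problem | Xiong and Zhang [13] | This paper |
|---|---|---|
| $\mathtt{co}$, listing all relevant actions | polynomial | $O(N^2)$, exponent optimal under SETH |
| $\mathtt{gr}$, external attacks | same test as $\mathtt{co}$ (remark) | P |
| $\mathtt{gr}$, other non-critical actions | in NP | P |
| $\mathtt{gr}$, each critical action | in NP | NP-complete, classified for every profile |

An action is *strongly relevant* if the desired status cannot be reached without it. Strong relevance for verification is in P under grounded semantics [13]. Theorem 2 therefore separates the complexities of relevance and strong relevance, unless P = NP.

Grounded relevance for the justification of a single argument is also NP-complete [10]. In that setting, deciding stability is already coNP-complete. For grounded verification, stability is decidable in polynomial time [2,6]. Thus one can efficiently decide whether some relevant element exists, although deciding whether a specified element is relevant is NP-complete.

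Several tools come from elsewhere. Traps are an argumentation form of the unfounded sets of logic programming [11], and their absence expresses strong admissibility [1]. Lemma 1 is a reformulation of standard facts. End components and their computation by repeated refinement come from Markov decision processes [4]. Replacing literals by positive inputs is a standard way of proving hardness for monotone formulas; see [8] for related results on prime implicants. Grouping variables into blocks is likewise standard in SETH reductions [3].

## 6 Conclusions

Grounded relevance for stability of verification is NP-complete, which fills the open entry in the classification of [13]. The hardness is confined to three actions and, within them, to circular witnesses. The query type and two conditions on the permitted kinds of elements determine whether a restriction is polynomial, NP-complete but fixed-parameter tractable in $|S|$, or W[1]-hard in $|S|$. A natural next step is a corresponding classification for preferred semantics, where the unrestricted problem is $\Sigma_2^p$-complete [13].
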